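# Universal Reasoning With Transformers (And a Short Way to Prove It)

Claude

*Autonomous unpublished manuscript*

## Abstract

Kraus, Sarrof, Yao, Koller and Hahn (2026) showed that C\*-RASP, a language for length-generalizable Transformer computations, becomes Turing-complete with Chain of Thought (CoT), with traces linear in the running time and input length. We give a shorter proof. We read each token followed by a signpost as adding a fixed amount to the cell that the signpost names. The content of a cell is then one weighted count, and the annotated input has already loaded the memory. This removes the separate input lookup, the counters for pairs of symbols, the balance invariant and the four-slot trace format of the original proof. What remains is a three-step procedure that runs the machine. The argument treats any number of tapes at once and gives the explicit constant 8.

## 1 Introduction

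Transformers with Chain of Thought can simulate Turing machines (TMs) (Pérez et al., 2021; Merrill & Sabharwal, 2024). The usual simulations read a tape cell by finding the most recent write to it. This kind of retrieval is not available in C-RASP and C\*-RASP, the languages for which length generalization is guaranteed in an idealized learning model (Yang & Chiang, 2024; Huang et al., 2025; Sarrof et al., 2026).

Kraus et al. (2026) studied what CoT can do under this restriction. A short counting argument confines it to $\mathsf{TC}^0$ over a finite alphabet. Their main construction, which is our subject, shows that an unbounded alphabet of *signpost tokens* restores Turing completeness with linear overhead. It logs the changes made to each cell, and reconstructs the scanned symbol by combining counts of these changes with a lookup into the input.

Our **key observation** is that an annotated input $w_1c_1\,w_2c_2\cdots$ can itself be read as a log: add $w_1$ to cell 1, add $w_2$ to cell 2, and so on. If the CoT continues in the same format, one formula reads every cell, whether it holds an input letter, has been overwritten, or was never used. Reading, writing and moving a head all become instances of one operation, which costs two tokens. We implement that operation in C\*-RASP without reference to TMs, and then simulate a TM without reference to C\*-RASP. The proof invokes no earlier theorem.

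## 2 Background

### 2.1 Related Work

**Turing completeness through retrieval.** Recent simulations of TMs (Brösamle & Eckstein, 2026) and of random-access machines (Li et al., 2026) also select the latest write to an address, so they do not carry over to C\*-RASP. The proof of Kraus et al. (2026) is the only earlier proof of Theorem 3.4 that we know.

**Turing completeness through counting.** Jiang et al. (2026) simulate counter machines in C-RASP. They keep the control state in the last token and express each counter as a weighted count of input letters and generated tokens. Sun (2026) does likewise for linear attention, treating prompt letters as increments. These simulations have a fixed number of counters and do not give linear overhead for TMs. We use the same device with one counter per signpost and tape.

**Other borrowed ideas.** The use of signposts as tape addresses is due to Kraus et al. (2026). So is the insight that the trace should record changes, which has a precursor in the add/delete counts of Sarrof et al. (2026). We keep this insight in numerical form: we overwrite $a$ with $b$ by adding $b-a$, as the delta rule for fast weights also does (Schlag et al., 2021). Our basic operation resembles fetch-and-add (Gottlieb et al., 1983). Storing tapes as tracks is standard (Hopcroft & Ullman, 1979), and recent tokens serve as a queue in Li & Wang (2025).

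### 2.2 Theoretical Framework: C\*-RASP

Let $\Xi$ be a finite alphabet and $\mathcal C=\{c_1,c_2,\dots\}$ the set of signposts. On a string $y_1y_2\cdots$ over $\Xi\cup\mathcal C$, a C\*-RASP program defines finitely many Boolean and integer functions of the position $i$. Each is built from earlier ones. We need the following operations:

- the tests $Q_x(i)$, meaning $y_i=x$, for $x\in\Xi$;
- Boolean connectives, $\top$, comparison, the constant $1$, addition and subtraction;
- the counts $\#[j\le i]\,P(j)$ and $\#[j\le i,\ j=i-h]\,P(j)$, for a constant $h$;
- the match counts $\#[j\le i,\ y_j=y_i+\tau]\,P(j)$, for $\tau\in\{-1,0,1\}$.

If $y_i=c_r$, the match count is the number of positions $j\le i$ that carry $c_{r+\tau}$ and satisfy $P$. The operation table of Kraus et al. leaves the filter $P$ implicit. Their proof uses it both for the input and for the logged changes, and we use it in the same way.

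We write $P(i-h)$ for $\#[j\le i,\ j=i-h]\,P(j)\ge1$. Equality tests and linear combinations with fixed integer coefficients are also abbreviations. Vectors of fixed length are handled coordinate by coordinate.

## 3 Theoretical Results

### 3.1 Formalizing CoT with signposts

We work in the model of Kraus et al. (2026). The alphabet $\Xi$ contains the input alphabet $\Sigma$ and the markers $\langle SEP\rangle$ and $\langle EOS\rangle$. A *CoT C\*-RASP program* is a program with finitely many output clauses, exactly one of which is active at the last position $i$ of any string. The active clause appends a token:

- $\mathrm{OUTPUT}(x)\leftarrow\varphi$ appends $x\in\Xi$.
- $\mathrm{SIGNPOST}(h,d)\leftarrow\varphi$ appends $c_{r+d}$, where $y_{i-h}=c_r$.

Here $\varphi$ is the Boolean condition for being active, and $h\ge1$ and $d\in\{-1,0,1\}$ are constants of the clause. Words are presented as $\mathsf{Annotate}(w)=w_1c_1\cdots w_nc_n$.

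**Definition 3.1 (Computing a function).** A program *computes* $F:\Sigma^*\to\Sigma^*\cup\{\bot\}$ if it behaves as follows when started on $\mathsf{Annotate}(w)$. When $F(w)\ne\bot$, it generates a string ending in $\langle SEP\rangle\,\mathsf{Annotate}(F(w))\,\langle EOS\rangle$. When $F(w)=\bot$, it never generates $\langle EOS\rangle$.

An empty prompt has no last position and no signpost to copy, so the model needs a convention for the empty input. We present it as a single blank followed by $c_1$, and count its length as 1.

### 3.2 Signposts as an additive memory

Fix $k\ge1$ and $\Gamma=\{0,\dots,g-1\}$. The symbol $0$ is the blank, and $\Sigma\subseteq\Gamma\setminus\{0\}$. Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb Z^k$. The *memory* consists of cells $m(1),m(2),\dots\in\mathbb Z^k$, all initially zero. Their $s$-th coordinates form *track* $s$.

The memory is accessed by a sequence of *visits*, with addresses $p_1,p_2,\dots$. As the $t$-th visit, the operation $\mathsf{visit}(\ell,d,\Delta)$ performs

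$$
p_t:=p_{t-\ell}+d,\qquad m(p_t):=m(p_t)+\Delta .
$$

Each visit returns a *report*: the new value of $m(p_t)$, and a bit saying whether $p_t=1$.

**Definition 3.2 (Controller).** A controller consists of an output track $o$, a finite set $X$ of *instructions* disjoint from $\Gamma$, and a table

$$
\mathrm{next}:(X\cup\Gamma)\times\Gamma^k\times\{0,1\}\to X\cup\{\langle SEP\rangle\}.
$$

Each $x\in X$ has parameters $\ell_x\ge1$, $d_x\in\{-1,0,1\}$ and $\Delta_x\in\mathbb Z^k$. For a letter $\sigma\in\Gamma$, put $\Delta_\sigma=\sigma e_1$. The *run* on $w_1\cdots w_n$ is as follows.

- For $t\le n$, let $x_t=w_t$. Visit $t$ adds $\Delta_{x_t}$ at address $p_t=t$.
- For $t>n$, let $x_t$ be the value of $\mathrm{next}$ on $x_{t-1}$ and report $t-1$. If $x_t=\langle SEP\rangle$, the run stops. Otherwise visit $t$ is $\mathsf{visit}(\ell_{x_t},d_{x_t},\Delta_{x_t})$.

We require that every run refers only to earlier visits that exist, uses only positive addresses, and keeps all cells in $\Gamma^k$.

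**Lemma 3.3 (Two tokens per visit).** *For every controller there is a CoT C\*-RASP program that extends $\mathsf{Annotate}(w)$ to*

$$
x_1c_{p_1}\;x_2c_{p_2}\;x_3c_{p_3}\cdots,
$$

*with one pair for each visit of the run on $w$. If the run stops after a visit to address 1, the program goes on to generate $\langle SEP\rangle\,\mathsf{Annotate}(u)\,\langle EOS\rangle$, where $u$ is the part of track $o$ before its first blank.*

The reason is that $m(r)$ is the sum of $\Delta_x$ over all occurrences of pairs $x\,c_r$, and match counts compute this sum directly. The proof is in Appendix A.1.

### 3.3 Turing completeness

We keep the TM conventions of Kraus et al. Every tape has cells $1,2,\dots$. All heads start on cell 1, and a head that tries to move left from cell 1 stays there. The input is on tape 1, and the output is the nonblank prefix of a designated tape.

**Theorem 3.4 (Kraus et al., 2026, here with an explicit constant).** *Let a $k$-tape TM $\mathcal T$ compute the partial function $F$. Then some CoT C\*-RASP program computes $F$. Whenever $\mathcal T$ halts on $w$ after $N$ steps, this program generates at most $8k(N+|w|)$ tokens, up to and including $\langle EOS\rangle$.*

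We store tape $s$ on track $s$, and let the last $k$ addresses be the $k$ head positions. Visits with $\ell=k$ then cycle through the heads. One round of visits writes, and a second round moves and reads. The proof is in Appendix A.2.

**Example.** Let $k=1$, $\mathtt a=1$ and $\mathtt b=2$. Consider a machine that writes $\mathtt a$, moves right and halts. Showing each instruction by its parameters $(\ell,d,\Delta)$, the string for the input $\mathtt{ba}$ is

$$
\underbrace{\mathtt b\,c_1\,\mathtt a\,c_2}_{\text{input}}\;
\underbrace{(1,-1,0)\,c_1}_{\text{rewind}}\;
\underbrace{(1,0,-1)\,c_1}_{\text{write}}\;
\underbrace{(1,1,0)\,c_2}_{\text{move}}\;
\underbrace{(1,-1,0)\,c_1}_{\text{rewind}}\;
\langle SEP\rangle\,\mathtt a\,c_1\,\mathtt a\,c_2\,\langle EOS\rangle .
$$

Before $\langle SEP\rangle$, the amounts in front of $c_1$ sum to $2+0-1+0=1$, so cell 1 holds $\mathtt a$.

## 4 Discussion

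**Comparison to the Prior Construction.** The table shows what replaces each part of the original proof.

| Task | Kraus et al. (2026) | This proof |
|---|---|---|
| Reading a cell | A counter for each ordered pair of distinct symbols, a balance for each symbol, and an invariant that singles out one balance | The sum (1), which restates the definition of the memory |
| Input and blank cells | A second match predicate and initial-content predicates, with a separate case for the blank | The same sum |
| Generating the trace | Blocks of four slots, each with its own clauses, driven by state, write and move predicates | Pairs, generated by two kinds of clause |
| Several tapes | An outlined extension with tape identifiers and longer blocks | Covered by the same argument |

The original proof also leaves implicit how the trace returns to $c_1$ before the simulation and before the answer, and it describes the answer phase only in words. Our proof includes these steps. Four of our six kinds of clause serve only to print the answer. The price of our approach is a larger finite alphabet, because instructions carry the controller's variables. The theorem places no limit on that alphabet.

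**Relevance for Length Generalization.** Kraus et al. deduce learnability by combining Theorem 3.4 with the framework of Sarrof et al. (2026). That deduction is unaffected by the change of proof. Our program recognizes cell 1 by the absence of a smaller signpost, so it also works when all signposts are shifted by a common offset, as they are in training. We make no empirical claim about our trace format.

## 5 Conclusion

A string of token–signpost pairs is an additive memory that C\*-RASP can read with one weighted count, and an annotated input is already such a string. Turing completeness with linear overhead follows by running the machine on this memory.

## A Appendix

### A.1 A C\*-RASP program for visits

*Proof of Lemma 3.3.* Take $\Xi=X\cup\Gamma\cup\{\langle SEP\rangle,\langle EOS\rangle\}$. For $\tau\in\{0,1\}$, define

$$
\mathrm{Cell}_\tau(i):=\sum_{x\in X\cup\Gamma}\Delta_x\cdot\#[j\le i,\ y_j=y_i+\tau]\;Q_x(j-1).\tag{1}
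$$

If $y_i=c_r$, this is the sum of $\Delta_x$ over all occurrences of pairs $x\,c_{r+\tau}$ so far. Define also

$$
\begin{aligned}
\mathrm{First}(i)&:=\big(\#[j\le i,\ y_j=y_i-1]\,\top\big)=0,\\
\mathrm{Done}(i)&:=\big(\#[j\le i]\,Q_{\langle SEP\rangle}(j)\big)\ge1 .
\end{aligned}
$$

Write $Q_\Gamma$ for $\bigvee_{\sigma\in\Gamma}Q_\sigma$. For $a\in\Gamma^k$, let $\mathrm{out}(a)$ be $a_o$ if $a_o\neq0$, and $\langle EOS\rangle$ otherwise. The clauses are as follows, for all $a\in\Gamma^k$ and truth values $f\in\{0,1\}$, with $x\in X\cup\Gamma$ in (V1) and $x\in X$ in (V2).

$$
\begin{array}{lll}
\text{(V1)}&\mathrm{OUTPUT}(\mathrm{next}(x,a,f))&\leftarrow\ \neg\mathrm{Done}(i)\wedge Q_x(i-1)\wedge \mathrm{Cell}_0(i)=a\wedge\mathrm{First}(i)=f\\
\text{(V2)}&\mathrm{SIGNPOST}(2\ell_x-1,\,d_x)&\leftarrow\ Q_x(i)\\[1.5ex]
\text{(P1)}&\mathrm{OUTPUT}(\mathrm{out}(a))&\leftarrow\ Q_{\langle SEP\rangle}(i)\wedge(\mathrm{Cell}_0=a)(i-1)\\
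\text{(P2)}&\mathrm{SIGNPOST}(2,0)&\leftarrow\ Q_\Gamma(i)\wedge Q_{\langle SEP\rangle}(i-1)\\
\text{(P3)}&\mathrm{OUTPUT}(\mathrm{out}(a))&\leftarrow\ \mathrm{Done}(i)\wedge Q_\Gamma(i-1)\wedge\mathrm{Cell}_1(i)=a\\
\text{(P4)}&\mathrm{SIGNPOST}(1,1)&\leftarrow\ Q_\Gamma(i)\wedge\neg Q_{\langle SEP\rangle}(i-1)
\end{array}
$$

In each case below, the last two tokens and $\mathrm{Done}$ rule out every kind of clause except the one named.

**Generating the visits.** Suppose the string is $x_1c_{p_1}\cdots x_tc_{p_t}$ with $t\ge n$. For $t=n$ this is $\mathsf{Annotate}(w)$. By (1),

$$
\mathrm{Cell}_0(2t)=\sum_{t'\le t:\ p_{t'}=p_t}\Delta_{x_{t'}}=m(p_t).
$$

The addresses used so far form an interval starting at 1, since each new address is positive and within distance 1 of an earlier one. Hence $\mathrm{First}(2t)$ holds exactly when $p_t=1$. These two values are report $t$, so (V1) appends $x_{t+1}$.

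If $x_{t+1}$ is an instruction with parameters $\ell$ and $d$, then (V2) looks at position $(2t+1)-(2\ell-1)=2(t+1-\ell)$. That position carries the signpost of $p_{t+1-\ell}$. Shifting it by $d$ gives $c_{p_{t+1}}$, which completes the induction.

**Printing the answer.** Suppose the run has stopped at address 1, so the string ends in $c_1\langle SEP\rangle$. Then (P1) appends $\mathrm{out}(m(1))$. If this is a letter, (P2) appends $c_1$.

Now suppose $u_1c_1\cdots u_rc_r$ has been printed. None of these pairs contains $c_{r+1}$, so $\mathrm{Cell}_1$ at the last position equals $m(r+1)$. Thus (P3) appends $\mathrm{out}(m(r+1))$. If this is a letter, (P4) appends $c_{r+1}$. The first blank on track $o$ produces $\langle EOS\rangle$.

**Other strings.** The model asks for exactly one active clause even on strings that never arise above. To each clause $\mathrm{SIGNPOST}(h,d)$, add the test that position $i-h$ exists and carries no token of $\Xi$, and, if $d=-1$, the test $\neg\mathrm{First}(i-h)$. Then order the clauses, conjoin each condition with the negations of the earlier ones, and output $\langle SEP\rangle$ if none holds. This changes none of the steps above. ∎

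### A.2 Turing Completeness of C\*-RASP

**Theorem 3.4 (restated).** *Let a $k$-tape TM $\mathcal T$ compute the partial function $F$. Then some CoT C\*-RASP program computes $F$. Whenever $\mathcal T$ halts on $w$ after $N$ steps, this program generates at most $8k(N+|w|)$ tokens, up to and including $\langle EOS\rangle$.*

*Proof.* Number the tape symbols as $\Gamma=\{0,\dots,g-1\}$, with blank $0$. Let $o$ be the output tape, $q_0$ the initial state and $\delta$ the transition function. Write moves as $-1,0,1$, and put $n=|w|$.

**The controller.** To *rewind* means to perform $\mathsf{visit}(1,-1,0)$ as long as the latest report says that the address is not 1. After the $n$ input visits, run the following procedure.

> 1. Rewind, perform $\mathsf{visit}(1,0,0)$ exactly $k-1$ times, and set $q:=q_0$.
> 2. While $q$ is not a halting state:
>    - *Decide.* Let $a_s$ be coordinate $s$ of the value in the $s$-th of the last $k$ reports. Set $(q,b_1,\dots,b_k,d_1,\dots,d_k):=\delta(q,a_1,\dots,a_k)$. Replace $d_s=-1$ by $0$ if the $s$-th report came from address 1.
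>    - *Write.* For $s=1,\dots,k$, perform $\mathsf{visit}(k,\,0,\,(b_s-a_s)e_s)$.
>    - *Move.* For $s=1,\dots,k$, perform $\mathsf{visit}(k,\,d_s,\,0)$.
> 3. Rewind and stop.

The procedure remembers only its place in the listing, a loop index at most $k$, the variables $q,a_s,b_s,d_s$, and up to $k$ recent reports. These data range over a finite set. Let $X$ consist of their possible values at the moment a visit is issued. Let $\mathrm{next}$ advance the procedure to its next visit, or return $\langle SEP\rangle$ if it stops. When its first argument is a letter, $\mathrm{next}$ starts at step 1.

**Correctness.** We claim that after $t$ iterations of step 2, the following describe $\mathcal T$ after $t$ steps:

- $q$ is its state, and track $s$ is its tape $s$, for every $s$;
- the last $k$ addresses are its head positions, in order, and their reports show the current contents of those cells.

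For $t=0$, the input visits have put $w$ on track 1 and left everything else blank. Step 1 changes no cell and leaves the last $k$ addresses equal to 1.

Assume the claim for $t$. Then *Decide* finds the transition of $\mathcal T$. Since $\ell=k$, the $s$-th visit of *Write* returns to the position of head $s$ and changes track $s$ there from $a_s$ to $b_s$. It changes no other track, so heads at the same address do not interfere. The $s$-th visit of *Move* goes to the new position of head $s$. This round changes no cell, so all its reports are current. This proves the claim for $t+1$.

In particular, addresses stay positive and cells stay in $\Gamma^k$. Step 2 begins only after at least $k$ visits, so every visit refers to one that exists. We therefore have a controller. Let $S$ be its program from Lemma 3.3.

If $\mathcal T$ does not halt, $S$ generates only instructions and signposts, and never $\langle EOS\rangle$. If $\mathcal T$ halts, the run stops at address 1, and $S$ finishes with $\langle SEP\rangle\,\mathsf{Annotate}(F(w))\,\langle EOS\rangle$. Hence $S$ computes $F$.

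**Length of the trace.** Step 1 makes $(n-1)+(k-1)$ visits, and step 2 makes $2kN$. Step 3 makes at most $N$, because no head is beyond cell $N+1$. Each visit costs two tokens. The answer and its markers cost $2|F(w)|+2$ tokens, and $|F(w)|\le n+N$. The total is therefore at most

$$
(4k+4)N+4n+2k-2\ \le\ 8k(N+n).\qquad∎
$$
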